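\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\oi{[0,1]}
\newcommand\dd{\,\mathrm d}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\eps{\varepsilon}
\newcommand\cB{\mathcal B}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\dW{\mathsf d}
\DeclareMathOperator\TV{TV}
\DeclareMathOperator\osc{osc}
\DeclareMathOperator\diam{diam}

\title{Does a graphon have a smoothest representation?}
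\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In each latent dimension $d$, every graphon has a representation on
$[0,1]^d$ whose $L^1$ modulus of continuity is the smallest possible at all
scales simultaneously, up to a factor depending only on $d$. A dot product
graphon shows that this fails in $L^p$ for every $p>1$.

We also determine, up to constant factors and in terms of invariants of the
graph limit, the least Sobolev seminorm of order $\alpha\in(0,1)$ in $L^p$
among all representations. We do this on $[0,1]^d$ for $\alpha<1/p$, and on
$[0,1]$ for every $\alpha\ne1/p$. Sobolev assumptions in two different latent
dimensions turn out to be equivalent exactly when they have the same ratio of
order to dimension and both orders are below $1/p$. In that range, smoothness
is also equivalent to a rate of approximation by block models.
\end{abstract}

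\maketitle

\section{Introduction}\label{S:intro}

A graphon is a symmetric measurable function $W:\cS^2\to\oi$ on a probability
space $\cS$. It generates a network by giving the nodes independent latent
positions in $\cS$ and joining nodes at $x$ and $y$ with probability
$W(x,y)$. Graphons that generate the same random graphs are called
equivalent, or representations of each other \cite{Lovasz}. Non-parametric
methods for networks commonly assume that some representation on $\oi$ is
smooth \cite{GLZ,KTV,OW}. Such an assumption asserts that a good labelling of
the latent space exists, without saying which models have one.

Janson and Olhede \cite{JO} asked how restrictive the assumption is, and how
it depends on the latent space. They showed that a H\"older$(\alpha)$ graphon
on $\oi^d$ has a H\"older$(\alpha/d)$ representation on $\oi$, and that the
exponent is sharp in the worst case. Their obstruction is an integral of a
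negative power of the $L^1$ distance between rows. It gives a necessary
condition for smoothness, but it does not tell how smooth a given graphon can
be made.

We take up this question for smoothness in the mean, which is what controls
the bias of block averages. A labelling that is good at one scale may be poor
at another, so it is not clear that a best labelling exists. Our first result
is that in $L^1$ it always does, up to a constant factor, and in every
dimension (Theorem~\ref{T1}). No assumption on the graphon is needed. We then
give formulas for the least fractional Sobolev seminorm of a representation.
Below the order $1/p$, only the masses of balls in the space of rows matter
(Theorem~\ref{T2}). Above it, on $\oi$, balls have to be replaced by their
connected components (Theorem~\ref{T3}).

For a real function on $\oi$, Garsia and Rodemich \cite{GR} proved that the
monotone rearrangement is the smoothest one in every $L^p$. The rows of a
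graphon have no natural order, and sorting them by degree \cite{BC} says
nothing when, for example, all degrees are equal. Theorem~\ref{T1} is a
substitute for monotone rearrangement. The closest result in spirit that we
know is the theorem of Goel and Post \cite{GP} that one routing tree is nearly
optimal for all concave costs, and we borrow their way of selecting scales.
Theorem~\ref{T3} is a quantitative form of Schoenfeld's measure-preserving
Hahn--Mazurkiewicz theorem \cite{Schoenfeld}. Earlier quantitative results
give sufficient conditions for a set to be, or to lie on, a H\"older curve
\cite{BNV,BV,BMNS}, and sharp H\"older surjections between cubes
\cite{BP,Shchepin}. Here the measure is prescribed and arbitrary, and the
estimates are two-sided.

For statistics the main case is $p=2$. Below the order $1/2$, assuming mean
square smoothness turns out to be the same as assuming that balanced block
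models approximate the graphon at the corresponding rate. The latent
dimension $d$ then enters only through $\alpha/d$, so that the passage from
$\oi^d$ to $\oi$ can be reversed. From the order $1/2$ on, assumptions in
different dimensions are never equivalent (Corollary~\ref{C1}).

\section{Notation and main results}

Throughout, $1\le p<\infty$ and $0<\alpha<1$. Cubes carry Lebesgue measure,
and $|\cdot|$ is the maximum norm on $\mathbb R^d$. For a map $f$ from $\oi^d$
to a Banach space, let
\begin{align*}
 \omega_p(f,t)&:=\sup_{|h|\le t}
   \Bigl(\int\norm{f(u+h)-f(u)}^p\dd u\Bigr)^{1/p},\\
 [f]_{\alpha,p}^p&:=\iint\frac{\norm{f(u)-f(v)}^p}{|u-v|^{d+\alpha p}}
   \dd u\dd v,
\end{align*}
where the first integral is over all $u$ with $u,u+h\in\oi^d$. For a graphon
$U$ on $\oi^d$, we apply these definitions to the row map
$u\mapsto U_u:=U(u,\cdot)\in L^p(\oi^d)$. Since $U$ is symmetric, this
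measures smoothness in both arguments. If $U$ is H\"older$(\gamma)$, then
$[U]_{\alpha,p}<\infty$ for all $\alpha<\gamma$.

\begin{theorem}\label{T1}
For each $d\ge1$ there is a constant $C_d$ with the following property. Every
graphon $W$ has a representation $W^*$ on $\oi^d$ such that
\begin{equation}\label{t1}
 \omega_1(W^*,t)\le C_d\,\omega_1(U,t),\qquad 0<t\le1,
\end{equation}
for every representation $U$ of\/ $W$ on $\oi^d$.

For $d=1$, the same $W^*$ satisfies
$\omega_1(W^*,t^k)\le C'_k\,\omega_1(U,t)$ for every $k\ge1$ and every
representation $U$ on $\oi^k$, where $C'_k$ depends only on $k$.
\end{theorem}

Thus one labelling nearly minimizes all Besov seminorms of order less than
one based on $L^1$, and also the total variation. The theorem does not extend
to any $p>1$.

\begin{example}\label{E1}
For $n\ge1$, let $z_n:=(2^{-n},0)$ if $n$ is even and $z_n:=(2^{-n},1)$ if $n$
is odd. Spread the mass $1/(2n(n+1))$ uniformly on the segment
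$[z_n,z_{n+1}]$, and the mass $1/2$ uniformly on $\{0\}\times\oi$. On the
resulting probability space, consider the dot product graphon
$W(x,y):=x\cdot y/2$.

Let $p>1$ and $d\ge1$. We prove in Section~\ref{Spf} that for each $t\le1/2$
some representation on $\oi^d$ has $\omega_p(U,t)\le Ct\log^2(1/t)$, whereas
no representation has $\omega_p(U,t)=O(t^\beta)$ with $\beta>1/p$.
\end{example}

We next ask how smooth a representation can be. Let
\[
 \cE_{d,\alpha,p}(W):=\inf\bigl\{[U]_{\alpha,p}^p:
   U\text{ is a representation of $W$ on }\oi^d\bigr\}.
\]
We may assume that $\cS$ is a standard Borel space, so that $\cB:=L^p(\cS)$ is
separable. Let $\mu$ be the law in $\cB$ of the row $W_x$ at a random point
$x$, and let $X$ be the support of $\mu$. We call $(X,\mu)$ the \emph{row
space}; for $p=1$ it was studied by Lov\'asz and Szegedy \cite{LS}. By
Proposition~\ref{P0} below, equivalent graphons have the same row space up to
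a measure-preserving isometry. Let $B(x,r)$ be the closed ball in $X$, and put
\begin{align*}
 R(x,t)&:=\min\{r\ge0:\mu(B(x,r))\ge t\},\\
 \Phi_{s,p}(W)&:=\int_X\int_0^1\frac{R(x,t)^p}{t^{1+sp}}\dd t\dd\mu(x).
\end{align*}
Further, let $\delta_k(W)$ be the infimum of $\norm{U-T}_{L^p(\oi^2)}$, where
$U$ is a representation of $W$ on $\oi$ and $T$ is a graphon that is constant
on each square of the regular $k\times k$ grid. This is the error of the best
block model with $k$ equal blocks.

We write $A\asymp A'$ if each side is at most a constant times the other, with
constants depending only on $d,\alpha,p$. In particular, the two sides are
then finite together.

\begin{theorem}\label{T2}
Let $d\ge1$, $\alpha<1/p$ and $s:=\alpha/d$. For every graphon $W$,
\begin{equation}\label{t2}
 \cE_{d,\alpha,p}(W)\asymp\Phi_{s,p}(W)
 \asymp\sum_{n=0}^\infty 2^{nsp}\,\delta_{2^n}(W)^p .
\end{equation}
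For given $d$ and $p$, one representation attains the infimum, up to these
constants, for all $\alpha<1/p$.
\end{theorem}

Up to a constant, $\Phi_{s,p}$ is the value that $[U]^p_{\alpha,p}$ would have
if every node could arrange all the others around itself in order of
similarity. The theorem says that one common labelling does equally well.

Let $\cG_p(d,\alpha)$ be the class of graphons with
$\cE_{d,\alpha,p}(W)<\infty$.

\begin{corollary}\label{C1}
Let $d<k$ and $\alpha,\beta\in(0,1)$. Then $\cG_p(d,\alpha)=\cG_p(k,\beta)$ if
and only if $\alpha/d=\beta/k$ and $\beta<1/p$.
\end{corollary}

For $\alpha>1/p$ the topology of $X$ enters. Let $K(x,r)$ be the connected
component of $x$ in $B(x,r)$, and define
\begin{align*}
 \Lambda(r)&:=\sup\sum_i\mu\bigl(K(x_i,r)\bigr)^{1-\alpha p},\\
 \Theta_{\alpha,p}(W)&:=\int_0^{\diam X}\Lambda(r)\,r^{p-1}\dd r.
\end{align*}
The supremum is over finite families of pairwise disjoint sets $K(x_i,r)$, and
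a set of measure zero contributes $\infty$. Note that $\Lambda$ is
non-increasing.

\begin{theorem}\label{T3}
Let $1/p<\alpha<1$. If $X$ is disconnected, then
$\cE_{1,\alpha,p}(W)=\infty$. If $X$ is connected, then
\[
 \cE_{1,\alpha,p}(W)\asymp\Theta_{\alpha,p}(W).
\]
\end{theorem}

\begin{example}\label{E2}
For $m\ge1$, $0<\gamma<1$ and a small $a>0$, consider the Weierstrass graphon
on $\oi^m$ given by
\[
 W^{m,\gamma}(x,y):=\frac12+a\sum_{i=1}^m\sum_{n=0}^\infty
  2^{-n\gamma}\cos\bigl(2\pi2^n(x_i-y_i)\bigr).
\]
It is H\"older$(\gamma)$, and the $L^p$ distance between its rows at $x$ and
$y$ is comparable to the $\gamma$th power of the distance between $x$ and $y$
on the torus. See \cite[Example 2.3 and the proof of Lemma 3.5]{JO}; the
argument there also covers $m=1$. Hence $R(x,t)$ is of order $t^{\gamma/m}$,
and $\Phi_{s,p}<\infty$ if and only if $s<\gamma/m$. By Theorem~\ref{T2},
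$W^{m,\gamma}\in\cG_p(d,\alpha)$ whenever $\alpha<\min(\gamma d/m,1/p)$. Thus
additional latent dimensions can make a graphon smoother.
\end{example}

\section{Proofs}\label{Spf}

We start by turning the theorems into statements about maps with a prescribed
law. For this we use the uniqueness theorem of Borgs, Chayes and Lov\'asz
\cite{BCL}; see also \cite[Section 8]{Janson}. We write
$W^\varphi(x,y):=W(\varphi(x),\varphi(y))$.

\begin{proposition}[\cite{BCL}]\label{P0}
Graphons $W$ and $U$ are equivalent if and only if there are a graphon $W_0$
on some probability space, and measure-preserving maps $\varphi,\psi$ into
that space, such that $W=W_0^\varphi$ and $U=W_0^\psi$ a.e.
\end{proposition}

\begin{lemma}\label{Lrows}
For every representation $U$ of\/ $W$ on $\oi^d$ there is a map
$f:\oi^d\to\cB$ with law $\mu$ such that
\begin{equation}\label{rows}
 \norm{U_u-U_v}_p=\norm{f(u)-f(v)}
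\end{equation}
for all $u,v$ outside a null set. Conversely, every $f$ with law $\mu$ is
related in this way to some representation $U$.
\end{lemma}

\begin{proof}
Given $U$, use Proposition~\ref{P0} and put
$f(u):=W_0(\psi(u),\varphi(\cdot))$.

For the converse, note that an eigenfunction of the kernel $W$ with non-zero
eigenvalue is bounded, and is therefore a.e.\ a continuous function of the row
$W_x$. The spectral expansion of $W$ thus gives a graphon $\widetilde W$ on
$(X,\mu)$ with $W(x,y)=\widetilde W(W_x,W_y)$ a.e. For $\mu$-a.e.\ $\xi\in X$
we have $\xi(y)=\widetilde W(\xi,W_y)$ for a.e.\ $y$. Hence
$U:=\widetilde W^f$ is a representation of $W$ that satisfies \eqref{rows}.
\end{proof}

From now on we work with maps into $\cB$. We write $\cL f$ for the law of $f$,
and $\dW_p$ for the Wasserstein distance of order $p$. The letter $C$ denotes
constants that depend only on the dimensions and exponents. A \emph{step
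function of level $m$} is a map that is constant on the dyadic cubes of side
$2^{-m}$, and $E_m$ denotes averaging over these cubes.

Two standard facts are used. First, by Birkhoff's theorem on doubly stochastic
matrices, two uniform measures on $k$ points (repetitions allowed) have an
optimal coupling given by a permutation. Second, let $1/p<\beta<1$, and let
$f$ map an interval $J$ into $\cB$. If the integral below is finite, then $f$
has a continuous version, and $\osc_Jf:=\diam f(J)$ satisfies
\begin{equation}\label{grr}
 (\osc_Jf)^p\le C|J|^{\beta p-1}\iint_{J^2}
  \frac{\norm{f(u)-f(v)}^p}{|u-v|^{1+\beta p}}\dd u\dd v;
\end{equation}
see \cite{GRR,Simon}.

We turn to Theorem~\ref{T1}. For a step function $g$, let $\TV(g)$ be the sum,
over the interior faces of the grid, of the area of the face times the norm of
the jump across it. This seminorm does not change when the grid is refined.
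For every integrable $f$, Jensen's inequality gives
\begin{equation}\label{jackson}
\begin{split}
 \norm{f-E_mf}_1&\le2^d\omega_1(f,2^{-m}),\\
 \TV(E_mf)&\le d2^m\omega_1(f,2^{-m}).
\end{split}
\end{equation}
For a step function $g$ of level $m$,
\begin{equation}\label{bernstein}
 \omega_1(g,t)\le t\TV(g),\qquad \TV(g)\le2d\,2^m\norm g_1 .
\end{equation}
The first inequality follows by shifting one coordinate at a time, and the
second holds because a cube has $2d$ faces.

\begin{lemma}\label{Lcompact}
Suppose that $\dW_1(\cL f_N,\mu)\to0$ and
$\lim_{t\to0}\limsup_N\omega_1(f_N,t)=0$. Then a subsequence of $(f_N)$
converges in $L^1$ to a map with law $\mu$.
\end{lemma}

\begin{proof}
Given $\eta>0$, choose a measure with finite support $F$ within distance
$\eta$ of $\mu$. For large $N$, the integral of $f_N$ over any cube is within
$2\eta$ of the compact convex hull of $F\cup\{0\}$. Hence these integrals form
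a relatively compact sequence. Along a diagonal subsequence, $E_mf_N$
converges for every $m$. By \eqref{jackson}, this subsequence is Cauchy in
$L^1$.
\end{proof}

The key step is that a map can be moved close to any other map with nearly the
same law, at a bounded cost in variation.

\begin{lemma}\label{Lglue}
There is $C_0=C_0(d)\ge1$ with the following property. If $f$ and $g$ are step
functions, $\eps>0$ and $\dW_1(\cL f,\cL g)\le\eps$, then there is a step
function $h$ with $\cL h=\cL g$ and
\[
 \norm{h-f}_1\le C_0\eps,\qquad \TV(h)\le C_0\bigl(\TV(f)+\TV(g)\bigr).
\]
\end{lemma}

\begin{proof}
Put $v:=\TV(f)+\TV(g)$, and let $m\ge0$ be the least integer with
$2^{-m}v\le\eps$. By \eqref{jackson} and \eqref{bernstein},
\[
 \norm{f-E_mf}_1+\norm{g-E_mg}_1\le2^d\eps .
\]
Thus the laws of $E_mf$ and $E_mg$ are within $C\eps$. Cut $g$ into its
restrictions to the cubes of level $m$, and permute these by translations. By
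Birkhoff's theorem we can do this so that the resulting map $h$ satisfies
$\norm{E_mh-E_mf}_1\le C\eps$. Clearly $\cL h=\cL g$ and
$\norm{h-E_mh}_1=\norm{g-E_mg}_1$, so $\norm{h-f}_1\le C\eps$.

If $m=0$, then $h=g$ and we are done. Otherwise $2^m\eps<2v$, and
\[
 \TV(E_mh)\le\TV(E_mf)+2d\,2^m\norm{E_mh-E_mf}_1\le Cv .
\]
It remains to treat $h-E_mh$. Its jumps inside the cubes of level $m$
contribute at most $\TV(g)$. On an axis-parallel segment across such a cube,
the norm of $h-E_mh$ at either end is at most its mean over the segment plus
the variation of $h$ along the segment. Integrating over all these segments,
we see that the faces of the cubes contribute at most
$2d\,2^m\norm{h-E_mh}_1+2\TV(g)\le Cv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $p=1$. For $j\ge0$, let $\eps_j:=2^{1-j}$ and
\[
 v_j:=\inf\{\TV(g):g\text{ is a step function with }
   \dW_1(\cL g,\mu)<\eps_j\}.
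\]
The $v_j$ are finite and non-decreasing, and $v_0=0$ since $\diam X\le1$.
Choose step functions $g_j$ with $\TV(g_j)\le2v_j$ and
$\dW_1(\cL g_j,\mu)\le2\eps_j$. (If $v_j=0$, take the mean of a function with
very small variation.)

Fix $N$ and put $A:=2C_0$. Starting from $N$, pass repeatedly from an index
$j$ to the largest $j'<j$ with $v_{j'}\le v_j/A$. This gives indices
$0=j_0<\dots<j_q=N$ such that
\begin{equation}\label{scales}
 Av_{j_{l-1}}\le v_{j_l}\le Av_j\qquad\text{for }j_{l-1}<j\le j_l .
\end{equation}
Let $h_0:=g_0$, and obtain $h_l$ from Lemma~\ref{Lglue} with $f=h_{l-1}$,
$g=g_{j_l}$ and $\eps=4\eps_{j_{l-1}}$. Then
$\TV(h_l)\le C_0(\TV(h_{l-1})+2v_{j_l})$. By induction and \eqref{scales},
$\TV(h_l)\le4C_0v_{j_l}$. Moreover, $\norm{h_q-h_l}_1\le8C_0\eps_{j_l}$.
Consequently $f_N:=h_q$ satisfies
$\omega_1(f_N,t)\le16C_0\eps_{j_l}+4C_0tv_{j_l}$ for every $l$, and
\eqref{scales} yields
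\begin{equation}\label{allj}
 \omega_1(f_N,t)\le C(\eps_j+tv_j),\qquad 0\le j\le N,\quad t>0.
\end{equation}

By Lemma~\ref{Lcompact}, a subsequence of $(f_N)$ converges in $L^1$ to a map
$f^*$ with law $\mu$, which satisfies \eqref{allj} for all $j$. It follows
that, for every step function $g$,
\begin{equation}\label{Kfun}
 \omega_1(f^*,t)\le C\bigl(\dW_1(\cL g,\mu)+t\TV(g)\bigr).
\end{equation}
Indeed, let $\eta:=\dW_1(\cL g,\mu)$. If $0<\eta<2$, choose $j$ with
$\eta<\eps_j\le2\eta$. If $\eta\ge2$, take $j=0$, and if $\eta=0$, let
$j\to\infty$.

Now let $f$ be any map on $\oi^d$ with law $\mu$, and choose $m$ with
$t/2<2^{-m}\le t$. Taking $g=E_mf$ in \eqref{Kfun} and using \eqref{jackson},
we get $\omega_1(f^*,t)\le C\omega_1(f,t)$. By Lemma~\ref{Lrows}, this proves
\eqref{t1}.

Finally, let $d=1$ and let $f$ be defined on $\oi^k$. List the cubes of level
$m$ so that consecutive cubes share a face. The values of $E_mf$ in this order
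define a step function $g$ on $\oi$ with the same law as $E_mf$, and
\[
 \TV(g)\le2^{m(k-1)}\TV(E_mf)\le k2^{mk}\omega_1(f,t).
\]
The last assertion follows from \eqref{Kfun} with $t^k$ in place of $t$.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{E1}]
The row map is the restriction of an injective linear map on $\mathbb R^2$.
We may therefore identify $X$, up to a bi-Lipschitz map, with the compact
union of the given segments.

Given $t$, let $N:=\lceil\log_2(1/t)\rceil$. We define a measure-preserving
$\varphi:\oi\to X$. First run through the first $N$ segments, at speed
$O(N^2)$. The remaining mass is at least $1/2$, lies in $[0,t]\times\oi$, and
has a uniformly distributed second coordinate. Cut this strip into
$\lceil1/t\rceil$ equal horizontal slices. Each has diameter $O(t)$ and
remaining mass at least $t/4$. Visit the slices in order, starting with the
one that contains $z_{N+1}$, and use any measure-preserving map for each. Then
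$|\varphi(u)-\varphi(v)|=O(tN^2)$ when $|u-v|\le t$, so
$u\mapsto\varphi(u_1)$ gives the required representation on $\oi^d$.

Suppose now that $f:\oi^d\to X$ has law $\mu$ and $\omega_p(f,t)=O(t^\beta)$
with $\beta>1/p$. Apply Fubini's theorem and \eqref{grr}, with an exponent
between $1/p$ and $\min(\beta,1)$. On almost every line parallel to a
coordinate axis, $f$ then agrees a.e.\ with a continuous path in $X$. The
segment $\{0\}\times\oi$ is a path component of $X$. The indicator of its
preimage is thus a.e.\ constant on almost all these lines, and hence a.e.\
constant. This is impossible, since the segment has mass $1/2$.
\end{proof}

The next three lemmas give Theorem~\ref{T2}. Let $e_k$ be the infimum of
$\dW_p(\mu,\nu)$ over all measures $\nu$ that are uniform on $k$ points of
$\cB$, repetitions allowed. Since $R(x,\cdot)$ is the quantile function of the
distance from $x$,
\begin{equation}\label{quantile}
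 \int_0^1R(x,t)^p\dd t=\int_X\norm{x-y}^p\dd\mu(y).
\end{equation}

\begin{lemma}\label{Llower}
For every $\alpha\in(0,1)$ we have
$\Phi_{\alpha/d,p}(W)\le C\cE_{d,\alpha,p}(W)$.
\end{lemma}

\begin{proof}
Let $f$ have law $\mu$, and let $t\le1/2$. Every $u$ lies in a subcube of
volume $2t$, while the set of $v$ with $\norm{f(v)-f(u)}<R(f(u),t)$ has
measure at most $t$. Hence
\[
 R(f(u),t)^p\le\frac1t\int_{|v-u|^d\le2t}\norm{f(v)-f(u)}^p\dd v .
\]
Integration against $t^{-1-\alpha p/d}\dd t\dd u$ gives at most
$C[f]_{\alpha,p}^p$. The range $t>1/2$ is covered by \eqref{quantile}.
\end{proof}

\begin{lemma}\label{Lblocks}
If $0<s<1/p$, then $\sum_{n\ge0}2^{nsp}e_{2^n}^p\le C\Phi_{s,p}(W)$.
\end{lemma}

\begin{proof}
Let $H(t)$ be the infimum of $\sum_A\int_A\norm{x-c_A}^p\dd\mu(x)$ over all
partitions of $X$ into Borel sets $A$ with $\mu(A)\ge t$, and all centres
$c_A\in\cB$. By \eqref{quantile}, $e_1^p=H(1)\le\Phi_{s,p}(W)$. We claim that
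\begin{equation}\label{gather}
 H(t)\le4^p\int_XR(x,t)^p\dd\mu(x),\qquad0<t<1 .
\end{equation}
We use a density net, as in \cite{CDG}. Fix $\eta>0$ and put
$\varrho(x):=R(x,t)+\eta$. Given $c_1,\dots,c_{i-1}$, consider the points $x$
with $\norm{x-c_l}>4\varrho(x)$ for all $l<i$. If there are any, choose $c_i$
among them with $\varrho(c_i)$ at most twice the infimum of $\varrho$ over
these points. For $l<i$ we then have
$\norm{c_i-c_l}>2\max(\varrho(c_i),\varrho(c_l))$. Thus the Voronoi cell of
$c_i$ contains $B(c_i,\varrho(c_i))$, and has mass at least $t$. In particular
the process stops, and then every $x$ is within $4\varrho(x)$ of its nearest
centre. Letting $\eta\to0$ gives \eqref{gather}. As $R$ is monotone in $t$, it
follows that
\begin{equation}\label{Hsum}
 \sum_{m\ge0}2^{msp}H(2^{-m})\le C\Phi_{s,p}(W).
\end{equation}

We now make the masses equal. Fix $n\ge1$. For $1\le i\le n$, take a partition
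$\mathcal A_i$, with centres, whose sets have mass at least $2^{i-n}$. Put
$\phi_0:=1$ and $\phi_n:=0$. For $0<i<n$, let $\phi_i$ be constant on each
$A\in\mathcal A_i$, with a value in $[2^{-i},2^{1-i}]$ chosen so that
\[
 \int_A(\phi_{i-1}-\phi_i)\dd\mu\in2^{-n}\mathbb Z .
\]
This is possible because $2^{-i}\mu(A)\ge2^{-n}$. The same relation then holds
for $i=n$, since $\mathcal A_n=\{X\}$ and the total mass is $1$. We also have
$0\le\phi_{i-1}-\phi_i\le2^{2-i}$.

For every $i$ and $A\in\mathcal A_i$, move the measure
$(\phi_{i-1}-\phi_i)\mu|_A$ to $c_A$. This transports $\mu$ to a measure that
is uniform on $2^n$ points. Hence
\[
 e_{2^n}^p\le4\sum_{i=1}^n2^{-i}H(2^{i-n}).
\]
Multiply by $2^{nsp}$, sum over $n$, and use $sp<1$ and \eqref{Hsum}.
\end{proof}

\begin{lemma}\label{Lupper}
There is a map $f:\oi^d\to\cB$ with law $\mu$ such that, for all $\alpha<1/p$,
\[
 [f]_{\alpha,p}^p\le C\sum_{j\ge0}2^{j\alpha p}e_{2^{jd}}^p .
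\]
\end{lemma}

\begin{proof}
We may assume that $e_1>0$ and that the sum is finite for some $\alpha$. Put
$a_j:=e_{2^{jd}}+2^{-j}e_1$, and choose $\nu_j$ uniform on $2^{jd}$ points
with $\dW_p(\mu,\nu_j)\le a_j$. Birkhoff's theorem gives, successively, step
functions $g_j$ of level $j$ with law $\nu_j$ and
$\norm{g_j-g_{j-1}}_p\le a_{j-1}+a_j$. They converge in $L^p$ to a map $f$
with law $\mu$.

The rest is Bernstein's classical argument \cite[Chapter 7]{DL}. A step
function $g$ of level $j$ satisfies
$\omega_p(g,t)\le C\min(1,2^jt)^{1/p}\norm g_p$. Therefore
\[
 2^{n\alpha}\omega_p(f,2^{-n})\le C\sum_{j\ge1}
  \kappa_{n-j}\,2^{j\alpha}(a_{j-1}+a_j),
\]
where $\kappa_i:=\min(2^{i\alpha},2^{i(\alpha-1/p)})$ is summable over
$i\in\mathbb Z$. Since
$[f]_{\alpha,p}^p\le C\sum_{n\ge0}2^{n\alpha p}\omega_p(f,2^{-n})^p$, Young's
convolution inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
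Lemmas~\ref{Lrows} and \ref{Llower}--\ref{Lupper} prove the theorem with $e_k$
in place of $\delta_k(W)$. To compare the two, divide $\oi$ into $k$ equal
intervals $J$, and put
\[
 \Delta(f)^p:=k\sum_J\iint_{J^2}\norm{f(u)-f(v)}^p\dd u\dd v .
\]
Every coupling in the definition of $e_k$ is the joint law of a map $f$ with
law $\mu$ and a map $g$ that is constant on each $J$. For such $g$ we have
$\Delta(f)\le2\norm{f-g}_p$, while averaging $f$ over the intervals changes it
by at most $\Delta(f)$. Similarly, let $U$ and $f$ be related by \eqref{rows}.
Then $\Delta(f)\le2\norm{U-T}_p$ for every block model $T$ on the grid, while
averaging $U$ in both variables changes it by at most $2\Delta(f)$. So both
$e_k$ and $\delta_k(W)$ are within a factor $2$ of $\inf_f\Delta(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Sufficiency follows from Theorem~\ref{T2}. Suppose that the classes are equal.
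If $\alpha/d<\beta/k$, choose $\gamma\in(\alpha,1)$ with
$\gamma/d\le\beta/k$. Then $W^{d,\gamma}$ lies in $\cG_p(d,\alpha)$ but not in
$\cG_p(k,\beta)$, by Example~\ref{E2} and Lemma~\ref{Llower}. The opposite
inequality is excluded in the same way. Thus $\alpha/d=\beta/k$, so
$\alpha<\beta$ and $W^{d,\beta}\in\cG_p(d,\alpha)=\cG_p(k,\beta)$.

Let $f:\oi^k\to X$ be a corresponding map with $[f]_{\beta,p}<\infty$. The
function $\chi$ on $X$ that sends the row at $x$ to $\cos2\pi x_1$ satisfies
$|\chi(\xi)-\chi(\xi')|^\beta=O(\norm{\xi-\xi'})$. Hence $F:=\chi\circ f$ is
not a.e.\ constant, and with $q:=\beta p$,
\[
 \iint|F(u)-F(v)|^q\,|u-v|^{-k-q}\dd u\dd v<\infty .
\]
For $q\ge1$, only constant functions have this property \cite{Brezis}.
Therefore $\beta<1/p$.
\end{proof}

For Theorem~\ref{T3} we need nested partitions into connected sets. The row
space need not be doubling, and making overlapping connected sets disjoint can
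increase their diameters; compare \cite{Drexler}. We get around this by also
accepting parts that contain many cells of the previous partition.

Let $G$ be a finite connected graph whose vertices are points of $\cB$.
Diameters are measured in the norm of $\cB$, and connectedness refers to $G$.
Let $K_G(v,r)$ be the component of $v$ among the vertices within distance $r$
of $v$.

\begin{lemma}\label{Lcoarsen}
Suppose that the edges of $G$ have length at most $r$, and that its vertices
are partitioned into connected cells of diameter at most $r$. Let $b,k\ge1$ be
integers. Then there is a coarser partition into connected parts of diameter
at most $2kb15^kr$, each of which contains a set $K_G(v,r)$ or at least $b^k$
cells.
\end{lemma}

\begin{proof}
Call a connected union of cells a \emph{cluster}, and let its \emph{size} be
the number of its cells. Put $R_i:=15^ir$. Choose a maximal disjoint family of
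clusters of diameter at most $R_k$, each of which contains a set $K_G(v,r)$ or
has size at least $b^k$. These are the initial parts, and we shall enlarge
them. Let $Z$ denote the union of the current parts. For a vertex $v$, let
$N(v)$ be the union of the cells that meet $K_G(v,r)$. This is a cluster of
diameter at most $4r$, so it meets $Z$ by maximality.

Consider the statement
\begin{quote}
$(H_i)$: every cluster disjoint from $Z$ with diameter at most $R_i$ has size
less than $b^i$.
\end{quote}
Initially $(H_k)$ holds, and $(H_0)$ says that $Z$ contains every cell.

Suppose that $(H_i)$ holds for some $i\ge1$, and let $Z_0$ be the present
value of $Z$. Perform $b$ rounds of the following operation. Choose a maximal
disjoint family of clusters that are disjoint from $Z$, are adjacent to $Z$,
and have diameter at most $5R_{i-1}$ and size at least $b^{i-1}$. Add each of
them to a part to which it was adjacent at the start of the round.

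We claim that $(H_{i-1})$ now holds. Suppose that a cluster $A$ violates it,
and take $v\in A$. The cluster $A\cup N(v)$ has diameter at most $5R_{i-1}$
and meets $Z_0$. In each round, the component of $(A\cup N(v))\setminus Z$
containing $A$ was therefore eligible, and so it met a chosen cluster. Thus
the component of $(A\cup N(v))\setminus Z_0$ containing $A$ meets $b$ disjoint
chosen clusters. Together with them it forms a cluster disjoint from $Z_0$, of
size at least $b^i$ and diameter at most $15R_{i-1}=R_i$. This contradicts
$(H_i)$.

After $kb$ rounds we reach $(H_0)$. Each round increases the diameter of a
part by at most $2(5R_{k-1}+r)\le R_k$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Put $\theta:=\alpha p-1>0$, $D:=\diam X$ and $\Theta:=\Theta_{\alpha,p}(W)$.
We may assume $D>0$.

\smallskip
\emph{Step 1: the lower bound.}
Let $f:\oi\to\cB$ have law $\mu$ and $[f]_{\alpha,p}<\infty$. By \eqref{grr}
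we may take $f$ continuous. Then $X=f(\oi)$ is connected.

Let $r<D/2$, and let the sets $K(x_i,r)$ be disjoint. The path $f$ visits
$x_i$ and is not contained in $B(x_i,r)$. So there is a closed interval $I_i$
with $f(I_i)\subseteq K(x_i,r)$ and $\osc_{I_i}f\ge r$. These intervals are
disjoint, and $|I_i|\le\mu(K(x_i,r))$. Each $I_i$ meets a closed dyadic
interval $J$ with $|I_i|\le|J|<2|I_i|$ and $\osc_Jf\ge r/2$, and each $J$
arises at most three times. Summing over all dyadic intervals, we get
\[
 \Lambda(r)\le C\sum_J|J|^{-\theta}\,\mathbf 1\{\osc_Jf\ge r/2\}.
\]
Since $\Lambda$ is non-increasing, this yields
$\Theta\le C\sum_J|J|^{-\theta}(\osc_Jf)^p$. Apply \eqref{grr} with
$\beta:=(\alpha+1/p)/2$, and note that
$\sum_{J\ni u,v}|J|^{(\beta-\alpha)p}\le C|u-v|^{(\beta-\alpha)p}$. The result
is $\Theta\le C[f]_{\alpha,p}^p$.

\smallskip
\emph{Step 2: a spanning tree.}
From now on, assume that $X$ is connected and $\Theta<\infty$. Then
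$\Lambda(r)<\infty$ for all $r>0$, so $X$ is totally bounded and hence
compact. Fix an integer $k>p$, and then an integer $b$ so large that
$M:=2kb15^k$ satisfies $b^k\ge2M^p$. Put $r_j:=DM^{-j}$.

Fix $N$. Let $V\subseteq X$ be a maximal set with all distances greater than
$r_N/2$. Let $\pi:X\to V$ be a Borel nearest point map, and let $\nu$ be the
image of $\mu$ under $\pi$. Define $G$ by joining the points of $V$ at
distance at most $r_N$. The map $\pi$ moves points by at most $r_N/2$, so it
takes connected subsets of $X$ to connected subsets of $G$. In particular $G$
is connected, and for $v\in V$,
\begin{equation}\label{balls}
\begin{split}
 \pi\bigl(K(v,r/2)\bigr)&\subseteq K_G(v,r)\qquad\text{if }r\ge r_N,\\
 \pi\bigl(B(v,r_{N+1}/2)\bigr)&=\{v\}.
\end{split}
\end{equation}

Let $\cP_N$ be the partition of $V$ into singletons. For $j=N-1,\dots,0$,
obtain $\cP_j$ from $\cP_{j+1}$ by Lemma~\ref{Lcoarsen} with $r=r_{j+1}$. The
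cells of $\cP_j$ have diameter at most $r_j$. Put
$S_j:=\sum_{Q\in\cP_j}\nu(Q)^{-\theta}$ and $S_{N+1}:=0$. By \eqref{balls},
each $Q\in\cP_j$ either has a set $K(v,r_{j+1}/2)$ inside $\pi^{-1}(Q)$, or
contains at least $2M^p$ cells of $\cP_{j+1}$. Hence
$S_j\le\Lambda(r_{j+1}/2)+S_{j+1}/(2M^p)$, and
\begin{equation}\label{Ssum}
 \sum_{j=0}^Nr_j^pS_j\le2\sum_{j=0}^Nr_j^p\Lambda(r_{j+1}/2)\le C\Theta .
\end{equation}
By extending a forest from the finest partition to the coarsest, we obtain a
spanning tree of $G$ in which every cell of every $\cP_j$ spans a subtree.
Choose a root, and let $\tau(Q)$ be the vertex of the cell $Q$ that is closest
to the root in the tree.

\smallskip
\emph{Step 3: a random traversal.}
We traverse the tree depth first in a random order, as in the coding of trees
by functions \cite{Aldous}. Order the children of each vertex, and reverse
this order according to a fair coin, independently for all vertices. Define
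the list of $v$ recursively as a symbol $v^-$, then the lists of its children
in order, then a symbol $v^+$. Following the list of the root, identify the
symbols $v^\pm$ with consecutive subintervals of $\oi$ of length $\nu(v)/2$.
Put $f_N:=v$ on $v^-\cup v^+$. Then $\cL f_N=\nu$.

Let $m\ge1$, $Q\in\cP_m$ and $w:=\tau(Q)$. The path from $w$ to the root passes
through distinct cells $Q_0,Q_1,\dots$ of $\cP_{m-1}$, where $w\in Q_0$. For
$l\ge1$, the cell $Q_l$ contains neither $w$ nor any descendant of $w$. So
$\nu(Q_l)=t_l^-+t_l^+$, where $t_l^-$ is the time that $f_N$ spends in $Q_l$
before $w^-$, and $t_l^+$ is the time that it spends there after $w^+$. These
two numbers depend only on the coins at the vertices of $Q_l$, and turning all
those coins interchanges them.

For a sign $\sigma$, call the triple $(m,Q,\sigma)$ \emph{$i$-bad} if
$Q_1,\dots,Q_i$ exist and $t_l^\sigma<\nu(Q_l)/2$ for $1\le l\le i$. By
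symmetry and independence, this has probability at most $2^{-i}$. Every triple
is $0$-bad, also when $m=0$.

Fix an integer $n$ with $2^n\ge2M^p$. For $0\le j\le N$, let $\cF_j$ be the
set of triples $(m,Q,\sigma)$ with $j\le m\le N$ that are $n(m-j)$-bad, and
put $Y_j:=\sum_{\cF_j}\nu(Q)^{-\theta}$. Then
\[
 \mathbb E\sum_jr_j^pY_j\le2\sum_mr_m^pS_m\sum_{i\ge0}M^{pi}2^{-ni}
 \le4\sum_mr_m^pS_m .
\]
By \eqref{Ssum}, we can fix the coins so that
\begin{equation}\label{Ysum}
 \sum_{j=0}^Nr_j^pY_j\le C\Theta .
\end{equation}

\smallskip
\emph{Step 4: large increments come from bad triples.}
Put $L_0:=8n+4$ and $L:=2L_0+4$. We prove the following.
\begin{quote}
$(*)$ If $0\le j\le N$, $J=[u,u']$ and $\norm{f_N(u)-f_N(u')}>Lr_j$, then some
$(m,Q,\sigma)\in\cF_j$ has $\tau(Q)^\sigma\subseteq J$ and $\nu(Q)\le2|J|$.
\end{quote}
Let $x:=f_N(u)$ and $y:=f_N(u')$, and let $z$ be their last common ancestor.
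The interval $J$ contains $w^+$ for every $w$ strictly between $x$ and $z$,
and $w^-$ for every $w$ strictly between $y$ and $z$. One of $\norm{x-z}$ and
$\norm{y-z}$ exceeds $(L_0+2)r_j$. So there are a sign $\sigma$ and a path $P$,
directed towards the root from a vertex $w_0$ to a vertex $w_*$, such that
$\norm{w_0-w_*}>L_0r_j$ and $w^\sigma\subseteq J$ for all $w\in P$. Put
\[
 \ell_m:=\sum_{i>m-j}2(ni+1)r_{j+i-1},\qquad j\le m\le N .
\]
Since $M\ge2$, we have $\ell_m\le L_0r_j$.

For $m=N,N-1,\dots$ we construct a cell $Q\in\cP_m$ with
\begin{equation}\label{climb}
 \nu(Q)\le2|J|,\qquad\tau(Q)\in P,\qquad\norm{\tau(Q)-w_0}\le\ell_m .
\end{equation}
We stop as soon as $(m,Q,\sigma)\in\cF_j$, which happens at the latest when
$m=j$. For $m=N$, take $Q=\{w_0\}$.

Suppose that $Q$ satisfies \eqref{climb} and that the triple is not $ni$-bad,
where $i:=m-j\ge1$. Follow the path from $w:=\tau(Q)$ towards the root,
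through those of the cells $Q_0,\dots,Q_{ni}$ that exist. Crossing one cell
and one edge moves us by at most $2r_{m-1}$. Every vertex that we meet is
therefore within $\ell_m+2(ni+1)r_{m-1}=\ell_{m-1}$ of $w_0$, so we do not
meet $w_*$. It follows that all these cells exist, and that their vertices
$\tau(Q_l)$ lie on $P$. As the triple is not $ni$-bad, some $l$ with
$1\le l\le ni$ has $t_l^\sigma\ge\nu(Q_l)/2$. The time counted by $t_l^\sigma$
lies in the convex hull of $w^\sigma$ and $\tau(Q_l)^\sigma$, and hence in
$J$. Thus $Q_l$ satisfies \eqref{climb} for $m-1$. This proves $(*)$.

\smallskip
\emph{Step 5: the upper bound.}
By $(*)$, the set of $u$ with $\norm{f_N(u+h)-f_N(u)}>Lr_j$ has measure at
most $h$ times the number of triples in $\cF_j$ with $\nu(Q)\le2h$. Write
$\Delta_N:=\norm{f_N(u)-f_N(v)}$. Integration against $h^{-2-\theta}\dd h$
gives
\[
 \iint\frac{\mathbf 1\{\Delta_N>Lr_j\}}{|u-v|^{1+\alpha p}}\dd u\dd v\le CY_j .
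\]
Since $\Delta_N\le D$, we have
\[
 \Delta_N^p\mathbf 1\{\Delta_N>Lr_N\}
 \le\sum_{j=0}^N(LMr_j)^p\,\mathbf 1\{\Delta_N>Lr_j\}.
\]
Together with \eqref{Ysum}, these estimates show that
\begin{equation}\label{trunc}
 \iint\frac{\Delta_N^p\mathbf 1\{\Delta_N>Lr_N\}}{|u-v|^{1+\alpha p}}
 \dd u\dd v\le C\Theta .
\end{equation}

Moreover, by $(*)$ and \eqref{Ysum}, $\Delta_N>Lr_j$ implies
$(2|u-v|)^{-\theta}\le Y_j\le C\Theta r_j^{-p}$. So for each $j$ there is
$t>0$ with $\omega_1(f_N,t)\le Lr_j$ for all $N\ge j$. Also
$\dW_1(\cL f_N,\mu)\le r_N$. By Lemma~\ref{Lcompact}, a subsequence of $(f_N)$
converges a.e.\ to a map $f$ with law $\mu$. Fatou's lemma and \eqref{trunc}
give $[f]_{\alpha,p}^p\le C\Theta$, and Lemma~\ref{Lrows} completes the proof.
\end{proof}

\begin{remark}
Apart from the translation into graphons and block models, the proofs use only
that $\mu$ is a probability measure with bounded support in a separable Banach
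space. By isometric embedding, they apply in every bounded complete separable
metric space. Theorem~\ref{T1} is then a rearrangement inequality for maps
with values in a metric space, and Theorems~\ref{T2} and \ref{T3} characterize
the occupation measures of fractional Sobolev curves of every order
$\alpha\ne1/p$. We have not found a formula at the critical order
$\alpha=1/p$, nor for $\alpha>1/p$ when $d\ge2$.
\end{remark}

\end{document}
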